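\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\usepackage[shortlabels]{enumitem}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{A Law of the Iterated Logarithm for Every Random Walk,\\ and the Cost of Peeking at Permutation Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the law of the iterated logarithm (LIL) holds for every nondegenerate random walk, with the classical constant and no moment assumption, once the walk is measured by its own exact $p$-value. The same law holds for randomization and permutation $p$-values of sum statistics, including two-sample and independence tests. It follows from finite-time results:
(a)~comparing such a $p$-value with a level $a\le 1/e$ at every sample size from $m$ to $N$ gives type I error at most $1.79\,a\,(1+\kappa\ln\frac1a\ln\frac Nm)$ for every data distribution, where $\kappa$ is $1$ or $2$;
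(b)~the fair coin attains this bound up to an absolute constant; and
(c)~a cost of order $\ln(N/m)$ is unavoidable for every test that ignores the order of the data.
The upper bound uses no exponential martingale. Instead it reads the data backwards, which turns the crossing probability into the mean of a reflected martingale with small entropy increments.
\end{abstract}

\section{Introduction}

An experimenter computes the $p$-value of a batch test after each new observation, and stops when it is small. This inflates the type I error. By how much, and how far must the level be lowered to compensate?

Balsubramani and Ramdas \cite{BR} studied sequential nonparametric tests whose statistic is a random walk $T_n=h_1+\dots+h_n$. Their thesis is that such a test can be monitored continuously with nearly the power of its batch version, because the two rejection thresholds differ only by an iterated logarithm. They support it for bounded increments by comparing two upper bounds: a batch Bernstein inequality and a finite-time LIL.

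A real batch test, however, rejects at an exact null quantile or a permutation quantile. This can be far smaller than a Bernstein threshold, and it exists even when the increments have no moments. In that generality the usual LIL is false. For Cauchy increments, for example, no increasing normalizing sequence gives $|T_n|$ a finite positive limit superior \cite{K72}.

We show that the obstruction lies only in the scale on which the walk is measured. Let $p_n$ be the exact one-sided $p$-value of $T_n$, and let $\Phi$ be the standard Gaussian CDF. Then for \emph{every} nonconstant increment distribution, almost surely,
\begin{equation}\label{eq:lil}
\limsup_{n\to\infty}\frac{\ln(1/p_n)}{\ln\ln n}=1,
\qquad\text{equivalently}\qquad
\limsup_{n\to\infty}\frac{\Phi^{-1}(1-p_n)}{\sqrt{2\ln\ln n}}=1 .
\end{equation}
For standard Gaussian increments $\Phi^{-1}(1-p_n)=T_n/\sqrt n$, so \eqref{eq:lil} is the classical law. We also prove \eqref{eq:lil} for permutation $p$-values, whose reference distribution changes with each observation.

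Behind this limit are three non-asymptotic statements.
\begin{enumerate}[(A)]
\item Rejecting when $p_n\le a_n$, for nonincreasing levels $a_n$, has type I error at most an explicit constant times $\sum_n a_n\ln(1/a_n)/n$, whatever the distribution.
\item The fair coin is a worst case for peeking among all these tests, up to an absolute constant.
\item Any tests of sizes $a_n$ that ignore the order of the data have a combined type I error of order at least $\min\{1,\sum_n a_n/n\}$.
\end{enumerate}
So the batch test itself becomes a valid sequential test when its level is divided by $(\ln n)^{1+o(1)}$, and no smaller power of $\ln n$ suffices.

Section \ref{sec:coin} presents the method on coin flips. Section \ref{sec:main} gives the general theorems, and Section \ref{sec:ext} some further consequences. The appendices contain all proofs.

\section{Peeking at a Fair Coin}\label{sec:coin}

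Let $S_n$ be a sum of $n$ fair $\pm1$ flips, and let $p_n$ be its exact upper-tail binomial $p$-value. We reject as soon as $p_n\le a$, looking at all times from $m$ to $N$.

\begin{thm}\label{thm:coin}
Let $0<a\le 1/e$ and $8\ln\frac1a\le m\le N<\infty$, and put $\lambda=a\left(1+\ln\frac1a\,\ln\frac Nm\right)$. Then
\[
\frac{\lambda}{48+\lambda}\;\le\;P(\exists n\in[m,N]:p_n\le a)\;\le\;1.79\,\lambda .
\]
\end{thm}

Up to constants, the type I error is thus linear in $\ln N$ until it saturates. Linear plots of this kind were observed, and left unexplained, in \cite[Section 4.1]{BR}.

\subsection{Reading the Flips Backwards}

Reveal the flips in the order $N,N-1,\dots$. When only the first $n$ remain hidden, let $U_n$ be the conditional probability of a rejection at some time in $[n,N]$. The type I error is $\E U_m$.

\medskip\noindent\textbf{Reflection.}
Given the revealed flips, a rejection at any time $j\ge n$ says that $S_n$ exceeds a known threshold. These events are nested, so the probability of their union is the \emph{largest} of their probabilities. Adding one more look therefore changes nothing unless the conditional probability has fallen below $a$, and then raises it at most to $a$. Hence $U_n$ moves as a martingale reflected near $a$.

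\medskip\noindent\textbf{Entropy.}
Conditioning on an event of probability $u$ carries $\ln(1/u)$ nats of information. If the event is symmetric in $n$ independent flips, each flip receives at most a $1/n$ share. This limits how far $U_n$ moves when one more flip is revealed.

\medskip\noindent\textbf{Potential.}
A martingale that moves little needs little reflection. A potential function turns the entropy bound into a cost of at most $1.79\,a\ln(1/a)/n$ for the $n$-th look.

\subsection{Discussion}

These steps do not use the boundedness of the flips, or their mean or variance. They need only nested rejection events and an even sharing of information among observations. Both properties hold for all random walks, and both survive the conditioning that defines a permutation test.

\section{Exact and Permutation Tests}\label{sec:main}

Let $Z_1,Z_2,\dots$ be i.i.d.\ in a standard Borel space. Let $h$ be any measurable real function, and put $T_n=\sum_{i\le n}h(Z_i)$. A batch test compares $T_n$ with its null distribution given a summary $R_n$ of the data:
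\[
p_n=\bar F_n(T_n\mid R_n),\qquad\text{where}\quad \bar F_n(t\mid r)=P(T_n\ge t\mid R_n=r).
\]
We treat three settings, each with a constant $\kappa$.
\begin{enumerate}[(S1)]
\item \textbf{Exact and randomization tests} ($\kappa=1$). Here $R_n$ is the multiset $\{\chi(Z_1),\dots,\chi(Z_n)\}$, for a measurable map $\chi$ into a standard Borel space. Constant $\chi$ gives the exact $p$-value of an arbitrary random walk. If $h(Z_1)$ is symmetric about zero, $\chi=|h|$ gives the sign-flip test.
\item \textbf{Two-sample permutation tests} ($\kappa=2$). Here $Z_i=(X_i,Y_i)$ has independent components with a common law, $h(x,y)=f(x)-f(y)$, and $R_n$ is the pooled multiset of all $2n$ points. Then $p_n$ is the fraction of the $\binom{2n}{n}$ relabelings whose statistic is at least $T_n$. This includes Pitman's test and Fisher's exact test.
\item \textbf{Independence permutation tests} ($\kappa=2$). Here $Z_i=(X_i,Y_i)$ has independent components, and $R_n$ consists of the multiset of the $X_i$ and the multiset of the $Y_i$. Then $p_n$ is the fraction of permutations $\pi$ with $\sum_i h(X_i,Y_{\pi(i)})\ge T_n$. Taking $X_i$ to be a treatment label gives a randomized A/B test.
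\end{enumerate}
Probabilities are under the null unless stated otherwise.

\subsection{A Finite-Time LIL without Moments}

Let $\gamma$ be Euler's constant and $C_0=e^{\gamma}=1.781\ldots$.

\begin{thm}[Upper bound]\label{thm:upper}
In each of (S1)--(S3), for all $1\le m\le N\le\infty$ with $m$ finite, and all levels $1/e\ge a_m\ge a_{m+1}\ge\dots>0$,
\[
P(\exists n\in[m,N]:p_n\le a_n)\;\le\;C_0\left(a_m+\kappa\sum_{n=m+1}^{N}\frac{a_n\ln(1/a_n)}{n}\right).
\]
For a constant level $a$, this is at most $C_0\,a\left(1+\kappa\ln\frac1a\,\ln\frac Nm\right)$.
\end{thm}

For example, use the one-sided level $0.001$ after every observation, over any tenfold range of sample sizes. The type I error is at most $0.031$ in (S1), and at most $0.059$ in (S2) and (S3). This holds for every distribution and any number of looks in that range.

\subsection{A Lower Bound for Every Test}

The converse needs no random walk structure. Call an event \emph{$n$-symmetric} if it depends only on $Z_1,\dots,Z_n$, and not on their order.

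\begin{thm}[Lower bound]\label{thm:lower}
For each $n\ge1$ let $A_n$ be an $n$-symmetric event, possibly empty. Put $b_n=P(A_n)$ and $\Pi=P(\bigcup_nA_n)$, and suppose $\Pi<1$. Then
\begin{equation}\label{eq:low1}
\sum_{n\ge1}\frac{b_n}{n}\le\frac{4\,\Pi}{1-\Pi}.
\end{equation}
If the $Z_i$ are fair coin flips, then also
\begin{equation}\label{eq:low2}
\sum_{n\ge1}\frac{b_n\ln(1/b_n)}{n}\le\frac{11\,\Pi}{1-\Pi}.
\end{equation}
\end{thm}

Inequality \eqref{eq:low1} applies to rank tests, quadratic-time kernel tests, likelihood ratio tests and Bayes factors alike. It requires no relation between the tests used at different sample sizes.

\subsection{The Law of the Iterated Logarithm}

Call a test \emph{nondegenerate} if $T_2$ is not almost surely a function of $R_2$. For a plain random walk, this says that the increment is not constant.

\begin{thm}[Universal LIL]\label{thm:lil}
Take a nondegenerate test in any of (S1)--(S3), and nonincreasing levels $a_n\in(0,1/e]$. Almost surely:
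\begin{enumerate}[(i)]
\item if $\sum_n a_n\ln(1/a_n)/n<\infty$, then $p_n>a_n$ for all large $n$;
\item if $\sum_n a_n/n=\infty$, then $p_n\le a_n$ infinitely often.
\end{enumerate}
In particular, \eqref{eq:lil} holds. Neither criterion can be improved: the condition in (i) is also necessary for the fair coin, and the condition in (ii) is also necessary for the standard Cauchy walk.
\end{thm}

When $a_n=1-\Phi(z_n)$, the series in (i) converges together with $\sum_n z_ne^{-z_n^2/2}/n$. This is the Kolmogorov--Erd\H{o}s test \cite{E42}. On the $p$-value scale, its convergence half therefore holds for every random walk.

For symmetric stable increments of index $\beta<2$, the tail of $T_n/n^{1/\beta}$ does not depend on $n$ and is of order $x^{-\beta}$. So \eqref{eq:lil} becomes $\limsup_n (T_n^+/n^{1/\beta})^{1/\ln\ln n}=e^{1/\beta}$, which is Chover's law \cite{C66}. The classical LIL and Chover's law are two instances of one statement.

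\subsection{Power and Stopping Time of the Sequential Test}

Fix a target type I error $\alpha\in(0,1)$. For $t\ge1$ let $\ell(t)=1+\ln t$, and define
\begin{equation}\label{eq:levels}
w(t)=\frac{\alpha}{4\kappa\,\ell(t)\,(1+\ln\ell(t))^2},\qquad
a(t)=\frac{w(t)}{2\ln(1/w(t))},\qquad
\tau=\inf\{n:p_n\le a(n)\}.
\end{equation}

\begin{thm}\label{thm:test}
In each of (S1)--(S3), $P_{H_0}(\tau<\infty)\le\alpha$. Under every alternative and for every $n$, $P(\tau\le n)$ is at least the power of the $n$-sample batch test at level $a(n)$.

For the sign-flip test, suppose that under the alternative $\E h>0$ and $\rho=\E h^2/(\E h)^2<\infty$. Then $\E\tau\le(2+o(1))\,\rho\ln\ln\rho$ as $\rho\to\infty$, where the $o(1)$ term depends only on $\rho$ and $\alpha$.
\end{thm}

For fixed $\alpha$, the levels $a(n)$ have order $(\ln n)^{-1}(\ln\ln n)^{-3}$. By \eqref{eq:low1}, symmetric tests with sizes of order $(\ln n)^{-1}(\ln\ln n)^{-1}$ already reject a true null almost surely. The stopping time bound has the classical form, and its iterated logarithm is unavoidable \cite{F64}.

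\subsection{Discussion}

The upper bound does need the additive structure. The statistic $-S_n^2$ is symmetric in the coin flips, but its $p$-value is at most $n^{-1/2}$ whenever $S_n=0$, which happens infinitely often. The limit superior in \eqref{eq:lil} is then infinite. So Theorem \ref{thm:upper} does not extend to all quadratic statistics, and we claim no upper bound for the quadratic-time kernel test.

We also do not claim that $C_0$ is optimal, or that exact $p$-values are cheap to compute. Any computable upper bound on $p_n$ may replace it without harming type I error control.

\section{Further Extensions}\label{sec:ext}

\textbf{Kernel and Distance Tests.}
The linear-time two-sample statistics of \cite{BR} have increments
\[
h=k(X,X')+k(Y,Y')-k(X,Y')-k(Y,X').
\]
Swapping $X'$ with $Y'$ negates $h$, so $h$ is symmetric when the two distributions agree. The sign-flip test in (S1) therefore applies for every kernel $k$, bounded or not. Their distance covariance increments use blocks of four pairs. These fall under (S1) when $\chi$ records a block's ordered $X$-values and unordered $Y$-values. Both tests can thus be monitored at their exact randomization thresholds.

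\medskip\noindent\textbf{Every Tail Bound Is a Finite-Time LIL.}
Suppose $P(T_n>q_n)\le a(n)$ for each fixed $n$, with $q_n$ deterministic and $\kappa=1$ in \eqref{eq:levels}. Then $T_n>q_n$ implies $p_n\le a(n)$, and so
\[
P(\exists n:T_n>q_n)\le\alpha .
\]
It does not matter how the fixed-sample bound was obtained. It may come from a Berry--Esseen estimate or a numerical calculation with no martingale behind it. It may also hold uniformly over a composite null, such as equality of means. For instance, Clopper--Pearson intervals with error $a(n)$ on each side cover at all times simultaneously with probability at least $1-2\alpha$.

\section{Related Work}

\textbf{Laws without moment conditions.}
A universal LIL has long been sought by choosing normalizing constants \cite{K76,P81,M94,EL05} or by self-normalizing \cite{GK89}. Those results either restrict the distribution or have distribution-dependent limits. Kesten \cite{K72} discusses the obstructions. The two series in Theorem \ref{thm:lil} are familiar from the distribution-free laws for sample extremes \cite{RS72}, and the series in \eqref{eq:low1} is Spitzer's \cite{S56} when $A_n=\{T_n>0\}$. To our knowledge, \eqref{eq:lil} and Theorem \ref{thm:upper} are new, both for general random walks and for permutation tests.

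\medskip\noindent\textbf{Martingale-based methods.}
Finite-time LILs are usually derived from exponential supermartingales \cite{DR67,B15,H21}. The closest result to Theorem \ref{thm:upper} is Garivier's \cite[Theorem 1]{G13}. For each tail, it bounds by $e\,a\lceil\ln\frac1a\ln N\rceil$ the probability that the \emph{Chernoff bound} on $p_n$ falls to $a$ by time $N$, assuming exponential moments. We obtain the same form for $p_n$ itself, with no such assumption. Betting methods \cite{SR24} construct new sequential statistics, and Koning and van Meer \cite{KM26} reproduce a batch test at one planned horizon. Corenflos \cite{C26} proves an iterated-logarithm cost for matching the best batch e-values at all horizons in a Gaussian model.

\medskip\noindent\textbf{Proof techniques.}
The backward reflected process is a form of Siegmund's duality between absorbing and reflecting barriers \cite{S76}. Reverse filtrations were used for sequential inference in \cite{MR23}. The idea that threshold events are stable whatever their weights comes from Peres \cite{P04}, and our potential is in the spirit of Doob's $L\log L$ inequality. The entropy step for (S3) rests on Carlen, Lieb and Loss \cite{CLL}. The lower bound adapts Elliott's proof of Hardy's inequality \cite[Theorem 326]{HLP}, and is related to the maximal correlation of partial sums \cite{DKS}.

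\medskip\noindent\textbf{In practice.}
The inflation caused by repeated testing was computed for particular distributions in \cite{AMR69}. Following Pocock \cite{P77}, nominal levels derived for Gaussian data are commonly applied to the $p$-values of other tests, on the strength of asymptotics or simulation. Theorem \ref{thm:upper} supplies nominal levels that are valid in finite samples for all the tests in (S1)--(S3).

\section{Conclusion}

On the $p$-value scale, the LIL is a property of sums of i.i.d.\ observations and needs no moments. Its finite-time form bounds the cost of peeking at exact, randomization and permutation tests of such sums, and the fair coin shows that the bound has the right order. It remains open to find the best constant in Theorem \ref{thm:upper}, and to determine which nonlinear statistics obey it.

\appendix

\section{Proof of Theorem \ref{thm:upper}}

By monotone convergence we may assume $N<\infty$. We use the convention $0\ln0=0$. For $m\le n\le N$ define
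\[
\G_n=\sigma(R_n,Z_{n+1},\dots,Z_N),\qquad
E_n=\bigcup_{j=n}^N\{p_j\le a_j\},\qquad
U_n=P(E_n\mid\G_n).
\]
For $n>m$ put $W_n=P(E_n\mid\G_{n-1})$.

Given $Z_n$, each of $R_{n-1}$ and $R_n$ determines the other, by insertion into or deletion from a multiset. Hence $\G_{n-1}=\G_n\vee\sigma(Z_n)$, and $\E[W_n\mid\G_n]=U_n$. By independence, the law of $(Z_1,\dots,Z_n)$ given $\G_n$ is its law given $R_n$. In particular $P(p_n\le a_n\mid\G_n)\le a_n$, and so $U_N\le a_N$.

\begin{lem}[Reflection]\label{lem:reflect}
For $m<n\le N$, $\;U_{n-1}\le\max\{W_n,a_{n-1}\}$.
\end{lem}
\begin{proof}
The set $I_j=\{t:\bar F_j(t\mid R_j)\le a_j\}$ is an upper half-line determined by $R_j$. For $j\ge n-1$,
\[
\{p_j\le a_j\}=\{T_{n-1}\in I_j-(T_j-T_{n-1})\},
\]
and both $R_j$ and $T_j-T_{n-1}$ are $\G_{n-1}$-measurable. So, given $\G_{n-1}$, each of the events $E_n$ and $\{p_{n-1}\le a_{n-1}\}$ says that $T_{n-1}$ lies in a fixed upper half-line. One of these half-lines contains the other. The conditional probability of the union $E_{n-1}$ is therefore the larger of the two conditional probabilities.
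\end{proof}

\begin{lem}[Entropy]\label{lem:entropy}
For $m<n\le N$, on $\{U_n>0\}$,
\[
\E\Big[W_n\ln\frac{W_n}{U_n}\,\Big|\,\G_n\Big]\le\frac\kappa n\,U_n\ln\frac1{U_n}.
\]
\end{lem}
\begin{proof}
Fix the variables generating $\G_n$, and let $P^*$ be the conditional law. As above, $E_n$ is now an event determined by $T_n$, with probability $u=U_n$. Let $Q=P^*(\,\cdot\mid E_n)$. By Bayes' rule, $W_n/u$ is the density of the $Q$-law of $Z_n$ relative to its $P^*$-law. If $D$ is the Kullback--Leibler divergence between these two laws, the left side of the lemma is $uD$. So we must show $D\le\frac\kappa n\ln\frac1u$.

We use the following consequence of Jensen's inequality:
\begin{equation}\label{eq:jensen}
F\ge0,\quad \E^*F\le1\qquad\Longrightarrow\qquad \E_Q\ln F\le\ln\E_QF\le\ln(1/u).
\end{equation}
In each setting we represent the $P^*$-law of $(T_n,Z_n)$ using auxiliary variables, and $Q$ continues to denote conditioning on $E_n$.

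\medskip\noindent\emph{Setting (S1).}
List $R_n$ as $c_1,\dots,c_n$. Let $\zeta_1,\dots,\zeta_n$ be independent, with $\zeta_i$ distributed as $Z_1$ given $\chi(Z_1)=c_i$. Then $(T_n,Z_n)$ has the law of $(\sum_ih(\zeta_i),\zeta_J)$, where $J$ is an independent uniform index. The index stays uniform and independent under $Q$.

Let $r_i$ and $D_i$ be the density and divergence of the $Q$-law of $\zeta_i$ relative to its $P^*$-law. Data processing gives $D\le\frac1n\sum_iD_i$. Applying \eqref{eq:jensen} to $F=\prod_ir_i(\zeta_i)$ gives $\sum_iD_i\le\ln(1/u)$.

\medskip\noindent\emph{Setting (S2).}
List $R_n$ as $x_1,\dots,x_{2n}$. The indices of the $X$-sample form a uniform $n$-subset $S$, which determines $T_n$. Also $Z_n=(x_J,x_K)$, where given $S$ the indices $J\in S$ and $K\in S^c$ are independent and uniform.

Let $r$ be the density of the $Q$-law of $J$ relative to the uniform law, and let $D_J=\E_Q\ln r(J)\ge0$. The average of $r$ is one, so Maclaurin's inequality for elementary symmetric means gives $\E^*\prod_{j\in S}r(j)\le1$. By \eqref{eq:jensen},
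\[
nD_J=\E_Q\sum_{j\in S}\ln r(j)\le\ln(1/u).
\]
Under $P^*$ given $J=j$, the set $S^c$ is a uniform $n$-subset of the other $2n-1$ indices, and $E_n$ has probability $u\,r(j)$. The same argument bounds the conditional divergence of $K$ by $\frac1n\ln\frac1{u\,r(j)}$. The $Q$-average of this bound is $\frac1n(\ln\frac1u-D_J)$. The chain rule and data processing give $D\le\frac2n\ln\frac1u$.

\medskip\noindent\emph{Setting (S3).}
List the two multisets as $(x_i)$ and $(y_i)$. Then $(T_n,Z_n)$ has the law of $\big(\sum_ih(x_i,y_{\pi(i)}),(x_J,y_{\pi(J)})\big)$, for a uniform permutation $\pi$ and an independent uniform index $J$. Let $r_i$ and $D_i$ be the density and divergence of the $Q$-law of $\pi(i)$ relative to the uniform law. Again $D\le\frac1n\sum_iD_i$.

The Carlen--Lieb--Loss inequality \cite[Theorem 1.1 and (1.4)]{CLL} states that for nonnegative functions $g_1,\dots,g_n$,
\[
\E^*\prod_{i=1}^ng_i(\pi(i))\le\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^ng_i(j)^2\Big)^{1/2}.
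\]
So \eqref{eq:jensen} applies to $F=\prod_i\sqrt{r_i(\pi(i))}$, and gives $\frac12\sum_iD_i\le\ln(1/u)$.
\end{proof}

\begin{lem}[Potential]\label{lem:potential}
There is a nondecreasing function $H:[0,\infty)\to[0,\infty)$ such that $H=0$ on $[0,1]$, $H(x)\ge x-C_0$, and $H(x)/x$ is nondecreasing. Moreover, every bounded random variable $\xi\ge0$ with mean $x>0$ satisfies
\begin{equation}\label{eq:pot}
\E H(\xi)\le H(x)+\frac{C_0}{\max\{x,1\}}\,\E\Big[\xi\ln\frac\xi x\Big].
\end{equation}
\end{lem}
\begin{proof}
For $s\ge0$ let
\[
v(s)=\exp\int_0^s\frac{1-e^{-t}}t\,dt .
\]
This is an increasing bijection onto $[1,\infty)$, with $v(s)\le e^s$ and $v'(s)=v(s)(1-e^{-s})/s$. The standard identity $\int_0^s\frac{1-e^{-t}}t\,dt=\gamma+\ln s+\int_s^\infty\frac{e^{-t}}t\,dt$ shows that $v(s)\ge C_0s$, and that $v(s)-C_0s\to0$ as $s\to\infty$.

Define $H=0$ on $[0,1]$ and
\[
H(v(s))=C_0(s-1+e^{-s}).
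\]
At $x=v(s)$ we have $H'(x)=C_0s/v(s)\in[0,1]$. So $H$ and $x-H(x)$ are both nondecreasing. The latter tends to $C_0$, whence $H(x)\ge x-C_0$. Also $xH'(x)-H(x)=C_0(1-e^{-s})\ge0$, so $H(x)/x$ is nondecreasing.

To prove \eqref{eq:pot}, let $\phi(y)=y\ln y-y+1\ge0$. For $z\ge0$, write $y=z/v(s)$ and set
\[
G_s(z)=C_0\,e^{-s}\phi(ye^s)=C_0\big[e^{-s}+y(s-1+\ln y)\big].
\]
Then $G_s(v(s))=H(v(s))$. We claim that $H\le G_s$ everywhere, for every $s$. This is clear on $[0,1]$. For fixed $z>1$ and $s>0$, differentiation gives
\[
\frac1{C_0}\,\frac{\partial G_s(z)}{\partial s}=e^{-s}(y-1)-\frac{1-e^{-s}}s\,y\ln y .
\]
The right side is concave in $y$, and vanishes at $y=e^{-s}$ and at $y=1$. So it is nonnegative on $[e^{-s},1]$ and nonpositive on $[1,\infty)$. Since $z>1$ and $v(s)\le e^s$, we always have $y\ge e^{-s}$. Hence $s\mapsto G_s(z)$ decreases while $v(s)<z$ and increases afterwards. Its minimum is $H(z)$, which proves the claim.

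If $x\ge1$, choose $s$ with $v(s)=x$. Then
\[
\E H(\xi)\le\E G_s(\xi)=H(x)+\frac{C_0}x\,\E\Big[\xi\ln\frac\xi x\Big].
\]
If $x<1$, note that $t\mapsto t\phi(z/t)$ is decreasing on $(0,z]$. So for $z\ge1$ we have $H(z)\le G_0(z)=C_0\phi(z)\le C_0\,x\phi(z/x)$. The bound $H(z)\le C_0\,x\phi(z/x)$ is trivial for $z<1$. Since $\E[x\phi(\xi/x)]=\E[\xi\ln(\xi/x)]$, we obtain \eqref{eq:pot}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $H_n(x)=a_nH(x/a_n)$, which vanishes on $[0,a_n]$. Since $H(x)/x$ is nondecreasing and $a_{n-1}\ge a_n$, we have $H_{n-1}\le H_n$. Lemma \ref{lem:reflect} therefore gives
\[
H_{n-1}(U_{n-1})\le H_{n-1}(W_n)\le H_n(W_n).
\]
On $\{U_n>0\}$, apply \eqref{eq:pot} conditionally to $\xi=W_n/a_n$, and then Lemma \ref{lem:entropy}:
\[
\E[H_n(W_n)\mid\G_n]-H_n(U_n)
\le\frac{C_0\kappa}n\cdot\frac{a_n\,U_n\ln(1/U_n)}{\max\{U_n,a_n\}}
\le\frac{C_0\kappa}n\,a_n\ln\frac1{a_n}.
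\]
The last step is immediate when $U_n\ge a_n$. When $U_n<a_n$, it holds because $x\ln(1/x)$ increases on $[0,1/e]$. On $\{U_n=0\}$ we have $W_n=0$, so the final bound holds there too.

Take expectations and sum over $n$, using $H_N(U_N)=0$. This yields
\[
P(E_m)=\E U_m\le C_0a_m+\E H_m(U_m)\le C_0a_m+C_0\kappa\sum_{n=m+1}^N\frac{a_n\ln(1/a_n)}n .
\]
For a constant level, use $\sum_{n=m+1}^N1/n\le\ln(N/m)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Norms and inner products are in $L^2(P)$. Let $M_n=P(\bigcup_jA_j\mid Z_1,\dots,Z_n)-\Pi$. This martingale has $M_0=0$ and $\sum_n\|M_n-M_{n-1}\|^2\le\Pi(1-\Pi)$.

Let $g_n$ be the average of $M_n$ over all orderings of $Z_1,\dots,Z_n$, with $g_0=0$. It is the orthogonal projection of $M_n$ onto symmetric functions of these variables. It has mean zero, and it equals $1-\Pi$ on $A_n$ because $A_n$ is symmetric. Put
\[
\bar g_n=\E[g_n\mid Z_1,\dots,Z_{n-1}],\qquad \Delta_n=g_n-\bar g_n .
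\]
Since $\bar g_n$ is symmetric in its $n-1$ arguments, $\langle\bar g_n,M_{n-1}\rangle=\langle\bar g_n,g_{n-1}\rangle$. Therefore
\begin{align*}
\|g_n\|^2=\langle g_n,M_n\rangle
&=\langle\bar g_n,g_{n-1}\rangle+\langle\Delta_n,M_n-M_{n-1}\rangle\\
&\le\tfrac12\big(\|g_n\|^2-\|\Delta_n\|^2+\|g_{n-1}\|^2\big)+\langle\Delta_n,M_n-M_{n-1}\rangle .
\end{align*}
Rearranging and summing over $n\le N$ gives $\|g_N\|^2+\sum_{n\le N}\|\Delta_n\|^2\le2\sum_{n\le N}\langle\Delta_n,M_n-M_{n-1}\rangle$. Apply Cauchy--Schwarz and let $N\to\infty$:
\begin{equation}\label{eq:hardy}
\sum_{n\ge1}\|\Delta_n\|^2\le4\,\Pi(1-\Pi).
\end{equation}

For a function $g$ of independent variables, let $\mathcal E(g)=\sum_i\E\operatorname{var}_i(g)$, where $\operatorname{var}_i$ is the variance over the $i$-th variable alone. By symmetry, $\mathcal E(g_n)=n\|\Delta_n\|^2$. The Efron--Stein inequality $\operatorname{var}(g)\le\mathcal E(g)$ \cite[Theorem 3.1]{BLM} gives
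\[
(1-\Pi)^2b_n\le\|g_n\|^2\le n\|\Delta_n\|^2 .
\]
Together with \eqref{eq:hardy}, this proves \eqref{eq:low1}.

For fair coin flips, the logarithmic Sobolev inequality \cite[Theorem 5.1]{BLM} states that $\operatorname{Ent}(g^2):=\E[g^2\ln(g^2/\E g^2)]\le2\mathcal E(g)$. We also use the variational inequality $\E[g^2\theta]\le\operatorname{Ent}(g^2)+\E[g^2]\ln\E e^\theta$. For $b_n>0$, take $\theta=\mathbf 1_{A_n}\ln(1/b_n)$, so that $\E e^\theta\le2$. Then
\[
(1-\Pi)^2\,b_n\ln\frac1{b_n}\le\operatorname{Ent}(g_n^2)+\|g_n\|^2\ln2\le(2+\ln2)\,n\|\Delta_n\|^2 .
\]
Since $4(2+\ln2)<11$, inequality \eqref{eq:low2} follows from \eqref{eq:hardy}. \qed

\section{Proof of Theorem \ref{thm:coin}}

The upper bound is a case of Theorem \ref{thm:upper}. For the lower bound, we first show that $b_n=P(p_n\le a)\ge a/4$ for $n\ge m$.

Let $B$ count heads in $n$ flips, and let $j$ be the largest integer with $P(B\ge j)>a$. Then $b_n=P(B\ge j+1)$. Hoeffding's inequality gives $P(B\ge3n/4)\le e^{-n/8}\le a$, so $j<3n/4$. Hence
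\[
\frac{P(B=j)}{P(B=j+1)}=\frac{j+1}{n-j}\le3,
\qquad\text{and so}\qquad a<P(B\ge j)\le4b_n .
\]
Let $\Pi$ be the probability in the theorem; we may assume $\Pi<1$. Then $a\le4b_m\le4\Pi$. Since $b_n\in[a/4,a]$, inequality \eqref{eq:low2} gives $a\ln\frac1a\ln\frac Nm\le44\,\Pi/(1-\Pi)$. Adding the two bounds, $\lambda\le48\,\Pi/(1-\Pi)$. \qed

\section{Proof of Theorem \ref{thm:lil}}

\emph{Part (i).} Convergence of the series forces $a_n\to0$. So the bound of Theorem \ref{thm:upper}, with $N=\infty$, tends to zero as $m\to\infty$.

\medskip\noindent\emph{Part (ii).} Let $b_n=P(p_n\le a_n)$. We show that
\begin{equation}\label{eq:atoms}
0\le a_n-b_n=O(n^{-1/2}),
\end{equation}
with a constant depending on the distribution.

Let $\eta_n=\sup_tP(T_n=t\mid R_n)$ and $t^*=\inf\{t:\bar F_n(t\mid R_n)\le a_n\}$. By left continuity, $\bar F_n(t^*\mid R_n)\ge a_n$. Also $T_n>t^*$ implies $p_n\le a_n$. Hence $b_n\ge a_n-\E\eta_n$.

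To bound $\E\eta_n$, split the sample into $\lfloor n/2\rfloor$ blocks $(Z_{2j-1},Z_{2j})$. Condition on the summary of each block, formed as $R_2$ is, and on $Z_n$ if $n$ is odd. This information determines $R_n$ and leaves the block sums independent. Let $\omega_j$ be the largest conditional atom of the $j$-th block sum. The $\omega_j$ are i.i.d., and $\E\omega_1<1$ by nondegeneracy.

By the Kolmogorov--Rogozin inequality \cite{R61}, a sum of independent variables with largest atoms $\omega_j$ has no atom exceeding $C(\sum_j(1-\omega_j))^{-1/2}$, for an absolute constant $C$. By Chebyshev's inequality, $\sum_j(1-\omega_j)$ is at least half its mean except with probability $O(1/n)$. Thus $\E\eta_n=O(n^{-1/2})$, which proves \eqref{eq:atoms}.

Now $\sum_{n\ge m}b_n/n=\infty$ for every $m$. The event $\{p_n\le a_n\}$ is $n$-symmetric, so \eqref{eq:low1} forces $P(\exists n\ge m:p_n\le a_n)=1$ for every $m$.

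\medskip\noindent\emph{The limit.} For large $n$, take $a_n=(\ln n)^{-1-\epsilon}$ in (i) and $a_n=1/\ln n$ in (ii), and let $\epsilon\downarrow0$. This gives the first form of \eqref{eq:lil}. The second follows from $\Phi^{-1}(1-p)\sim\sqrt{2\ln(1/p)}$ as $p\to0$.

\medskip\noindent\emph{Necessity for the coin.} The function $\psi(x)=x\ln(1/x)$ is subadditive and at most $\sqrt x$. By \eqref{eq:atoms}, $\psi(a_n)\le\psi(b_n)+O(n^{-1/4})$. So if the series in (i) diverges, then $\sum_{n\ge m}\psi(b_n)/n=\infty$ for every $m$. By \eqref{eq:low2}, $p_n\le a_n$ infinitely often.

\medskip\noindent\emph{Necessity for the Cauchy walk.} Here $p_n\le a_n$ means $T_n\ge n\cot(\pi a_n)$. Write $a=a_{2^j}$. By L\'evy's inequality, the probability that $p_n\le a_n$ for some $n\in[2^j,2^{j+1}]$ is at most
\[
2P\big(T_{2^{j+1}}\ge2^j\cot(\pi a)\big)=\tfrac2\pi\arctan(2\tan(\pi a))\le4a .
\]
If $\sum_na_n/n<\infty$, then $\sum_ja_{2^j}<\infty$ by monotonicity. The Borel--Cantelli lemma gives $p_n>a_n$ for all large $n$. \qed

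\section{Proof of Theorem \ref{thm:test}}

The function $w$ is decreasing and at most $1/4$, so $a$ is decreasing and less than $1/e$. Put $\Lambda(t)=\ln(1/w(t))$ and $L(t)=\ln(1/a(t))=\Lambda(t)+\ln(2\Lambda(t))$. Since $\ln(2x)\le x$, we have $a(n)\le a(n)L(n)\le w(n)$. By Theorem \ref{thm:upper},
\[
P_{H_0}(\tau<\infty)\le C_0\kappa\sum_{n\ge1}\frac{w(n)}n
\le\frac{C_0\alpha}4\Big(1+\int_1^\infty\frac{dt}{t\,\ell(t)(1+\ln\ell(t))^2}\Big)=\frac{C_0\alpha}2<\alpha .
\]
The power statement holds because $\{p_n\le a(n)\}\subseteq\{\tau\le n\}$.

For the sign-flip test, let $\widehat V_n=\sum_{i\le n}h(Z_i)^2$. Hoeffding's inequality gives $p_n\le\exp(-T_n^2/(2\widehat V_n))$ when $T_n>0$. So $T_n\le(2\widehat V_nL(n))^{1/2}$ for $n<\tau$. For $\sigma=\min\{\tau,N\}$, bounding the last increment by $\widehat V_\sigma^{1/2}$ gives
\[
T_\sigma\le\big(2\widehat V_\sigma L(\sigma)\big)^{1/2}+\widehat V_\sigma^{1/2}.
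\]
Let $t=\E\sigma$. The function $L$ is increasing and concave. Wald's identity, Cauchy--Schwarz and Jensen's inequality therefore give
\[
t\,\E h\le\sqrt{t\,\E h^2}\,\big(1+\sqrt{2L(t)}\big),
\qquad\text{that is,}\qquad
t\le\rho\,\big(1+\sqrt{2L(t)}\big)^2 .
\]
Since $L(t)\sim\ln\ln t$, this forces $t\le\rho^2$ once $\rho$ exceeds a constant depending only on $\alpha$. Substituting back and letting $N\to\infty$,
\[
\E\tau\le\rho\,\big(1+\sqrt{2L(\rho^2)}\big)^2=(2+o(1))\,\rho\ln\ln\rho . \qquad\qed
\]

\end{document}
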